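# Exact Exponents for Fitting Piecewise Affine Systems with Guarded Linear Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many guards a guarded linear system (GLS) with affine guards needs in order to fit data from a given piecewise affine (PWA) system. We fix a PWA map on a box in $\mathbb R^n$ and a sufficiently small error tolerance, and consider data with margin $\delta$ from its switching hyperplanes. We define an integer $r$ from the iterated jumps of the map. We show that $\Omega(\log^r(1/\delta))$ guards are necessary, even with unbounded coefficients, and that $O(\log^r(1/\delta)\log^*(1/\delta))$ guards with bounded coefficients suffice. The iterated logarithm disappears if $r\le 1$, or if a fixed fraction of the data may be discarded. Two-mode systems attain every exponent from $0$ to $2\lfloor n/2\rfloor$, and no system exceeds this range. We also determine the exponent when each flag may depend on a fixed number of guards. For $N$ uniformly random samples, the same upper and lower bounds for fitting all the data hold with $N$ in place of $1/\delta$.

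## 1 INTRODUCTION

Piecewise affine (PWA) and mixed-logical dynamical systems describe contact, friction, relays and other forms of switching [2]. Berger, Narasimhamurthy and Sankaranarayanan [3] introduced a subclass called *guarded linear systems* (GLS), whose dynamics have the form $a_0+\sum_{i=1}^k \operatorname{sign}(g_i)\,a_i$ with affine $a_i$ and $g_i$. Their identification algorithm has a running-time bound that is linear in the number $N$ of data points and exponential in a polynomial of the number $k$ of guards.

The reach of that algorithm therefore depends on which systems can be fitted with few guards. Berger et al. show that the map equal to $x_1+x_2$ on the positive quadrant and to $0$ elsewhere is not a GLS with linear guards [3, Lemma 2.5]. This does not settle the question. Identification involves finitely many points and an error tolerance, and finitely many values of any function can be fitted with enough affine guards.

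*Example 1.1 (Friction and Relays).* A soft contact with penetration $x_1$ and sliding velocity $x_2$ produces the Coulomb friction force $-\max(x_1,0)\operatorname{sign}(x_2)$. We will see that fitting $N$ uniform samples of this force, to a small fixed tolerance, takes $\Theta(\log N)$ guards. The same holds for the map of Berger et al. A relay that is on when $x_1,x_2>0$ takes $(\log N)^{2+o(1)}$ guards. A third condition $x_3>0$ leaves the exponent at $2$, while a fourth raises it to $4$.

The main contribution of this paper is to determine this exponent for every PWA map. We also treat richer models in which each flag is the product of the signs of $d$ guards. The contributions are as follows:

- Define an integer $r$ from $d$ and the jumps of the map (Sec. 2).
- Prove that, for a small fixed tolerance, data with margin $\delta$ can require $\Omega(\log^r(1/\delta))$ flags, with no restriction on the coefficients (Sec. 3).
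- Construct models that match this bound up to a factor $\log^*(1/\delta)$. They match it up to a constant if $r\le1$ or if a small fraction of outliers is allowed (Sec. 4).

When $r\geq1$, the number of guards must thus grow at least logarithmically with the number of uniform samples. The running-time bound of [3] is then no longer polynomial in $N$.

One limitation of our results is that the map and the tolerance are fixed, and the constants depend on them. We also do not know whether the factor $\log^*(1/\delta)$ is needed when $r\ge2$ and every point must be fitted.

### 1.1 Related Work

The closest work is the expressivity analysis in [3, Sec. 2.3]. It also shows that GLS contain the hinging hyperplane models of Breiman [5]. Our lower bound therefore applies to ReLU networks with one hidden layer, as well as to threshold networks with one hidden layer.

For such networks, obstructions to exact representation are known for classification [6], for continuous PWA functions [11], and for infinite networks of finite cost [10, 13]. They do not give the width needed at a positive tolerance. Eldan and Shamir [7] prove a lower bound in growing dimension for a specially constructed function. Safran et al. [15] prove one for the maximum function, assuming exponentially bounded weights. Sharp rates are known for function classes defined by coefficient constraints [16, 18]. We instead fix an arbitrary PWA map and the tolerance, and let the data approach the discontinuities. We are not aware of earlier matching bounds in this regime.

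We use several existing ideas. Iterated jumps and products of signs come from the theory of Heaviside functions of Varchenko and Gel'fand [17], which Lemma 4.1 adapts to continuous coefficients. Making a threshold gate ignore a variable is familiar from random restrictions in circuit complexity, e.g., [8]. The case $m=2$ of Lemma 4.2 is the known area of the amoeba of a line [14]. Sampling an integral representation is the method of Maurey and Barron [1].

## 2 PROBLEM STATEMENT

*Notation.* Let $[m]=\{1,\dots,m\}$, $\Omega=(-1,1)^n$ and $\operatorname{sign}(0)=1$. Let $\log^* t$ be the least $j\ge1$ such that $j$ applications of $\log$ bring $t$ to at most $1$. For $s\in\mathbb R^m$, we set $s_0=0$ and use the norm $\|s\|=\max_{0\le j\le m}s_j-\min_{0\le j\le m}s_j$. We write $L=\log(1/\delta)$. The positive constants $c,C$ never depend on $\delta$ or on the fitted model.

### 2.1 Systems and Models

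A *PWA map* $f$ comes with a finite list of nonconstant affine functions $\ell_i$, called *walls*, scaled so that $|\ell_i|\le1$ on $\Omega$. It is affine on each cell into which their zero sets divide $\Omega$. Let

$$\Omega_\delta=\{x\in\Omega:|\ell_i(x)|\ge\delta\ \ \forall\, i\},\qquad \chi_S=\prod_{i\in S}\operatorname{sign}(\ell_i).$$

*Definition 2.1 (GLS of Order $d$).* A *GLS of order $d$ with $k$ flags* is a function

$$F=a_0+\sum_{i=1}^k a_i\prod_{l=1}^d\operatorname{sign}(g_{il}),$$

where all $a_i$ and $g_{il}$ are affine, possibly constant. It *fits* $f$ at $x$ with tolerance $\tau$ if $|F(x)-f(x)|\le\tau$.

*Remark 1.* Order $1$ is the affine model of [3, Remark 4], with one guard per flag. The augmented state $(x,1)$ has sup norm $1$ on $\Omega$, so the relative and absolute tolerances of [3] merge into one number. Allowing each flag to be any Boolean function of $d$ guards changes $k$ by a factor of at most $2^d$. For several outputs, one fits each output separately and takes the largest exponent.

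### 2.2 Jumps

Let $X$ be a nonempty intersection of $\Omega$ with an affine subspace. A wall *cuts* $X$ if it takes both positive and negative values there. A point of $X$ is *generic* if it lies on no wall that cuts $X$. The components of the set of generic points are the *cells* of $X$.

Let $\psi$ be uniformly continuous on each cell, and let $\ell_i$ cut $X$. Each generic point of $X\cap\{\ell_i=0\}$ borders exactly two cells. The *jump* $\partial_i\psi$ at that point is half the difference between the limits of $\psi$ from the sides $\ell_i>0$ and $\ell_i<0$. The jump is uniformly continuous on each cell of $X\cap\{\ell_i=0\}$, so the operation can be repeated. We call $\partial_{i_m}\cdots\partial_{i_1}f$ an *$m$-fold jump* of $f$. It is *affine* if one affine function agrees with it on all its cells.

*Definition 2.2 (Exponent).* The map $f$ is *obstructed at level* $j\ge1$ if

- $j$ is odd and some $(j+d-1)$-fold jump is not affine, or
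- $j$ is even and some $(j+d-1)$-fold jump is not identically zero.

The *exponent* $r_d(f)$ is the largest such $j$, or $0$ if there is none.

There are no $m$-fold jumps for $m>n$, and $n$-fold jumps are numbers. Hence $r_d(f)\le2\lfloor(n-d+1)/2\rfloor$ for $d\le n$.

Two-mode systems attain every value in this range. For $d\le m\le n$, the indicator $f_m$ of $\{x_1,\dots,x_m>0\}$ has exponent $2\lfloor(m-d+1)/2\rfloor$. If $m-d$ is odd, then $x_1f_m$ has exponent $m-d$.

The map of [3, Lemma 2.5] has the jump $\frac12\max(x_1,0)$ across $x_2=0$, and its two-fold jumps vanish. Thus it has $r_1=1$, as does the friction force of Example 1.1.

### 2.3 Complexity Bounds

**Theorem 2.3.** *Fix a PWA map $f$ and an order $d\geq1$, and let $r=r_d(f)$. There are $c,\tau_0>0$, and for every $\tau>0$ there is $C$, such that the following hold for all sufficiently small $\delta$.*

1. *If $r\ge1$, there is a distribution $\mu_\delta$ on $\Omega_\delta$ such that every GLS $F$ of order $d$ with at most $cL^r$ flags has $\mu_\delta\{|F-f|>\tau_0\}\ge c$.*
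2. *Some GLS of order $d$ with at most $CL^r\log^*(1/\delta)$ flags fits $f$ with tolerance $\tau$ on all of $\Omega_\delta$. Its coefficients are bounded by $C$. If $r\le1$, then $CL^r$ flags suffice.*
3. *For every $\eta>0$, there is $C_\eta$ such that, for every distribution on $\Omega_\delta$, some GLS of order $d$ with at most $C_\eta L^r$ flags fits $f$ with tolerance $\tau$ with probability at least $1-\eta$.*

**Corollary 2.4.** *Let $r\ge1$ and $0<\tau\le\tau_0$. For a finite set of points, let $k^*$ be the least number of flags of a GLS of order $d$ that fits $f$ at all of them with tolerance $\tau$.*

1. *For small $\delta$, some set of $O(L^r\log L)$ points of $\Omega_\delta$ has $k^*\ge cL^r$.*
2. *For $N$ independent uniform points of $\Omega$, with probability tending to $1$,*
$$c(\log N)^r\le k^*\le C(\log N)^r\log^*N.$$
*The factor $\log^*N$ can be omitted if $r=1$.*

## 3 LOWER BOUND

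We prove Theorem 2.3(1) in three steps:

1. Put $f$ in a normal form near an intersection of walls.
2. For each choice of distances to these walls, define a linear test that is bounded away from zero on $f$.
3. Show that a single flag affects the test for only a fraction $O(L^{-r})$ of these choices, measured on a logarithmic scale.

### 3.1 Normal Form

Let $m=r+d-1$ if $r$ is even, and $m=r+d$ if $r$ is odd. In both cases $m-d$ is odd. We choose walls $\ell_1,\dots,\ell_m$, after renumbering, and a closed ball $P$ of generic points of $X=\Omega\cap\{\ell_1=\dots=\ell_m=0\}$. If $m=n$, the ball is a point.

- If $r$ is even, we choose them so that $\partial_m\cdots\partial_1f$ has no zero on $P$.
- If $r$ is odd, we choose a jump $\psi=\partial_{m-1}\cdots\partial_1f$ that is not affine. Two of its cells that share a facet carry different affine functions. Let $\ell_m$ be a wall containing this facet, and take $P$ inside the facet. Level $r+1$ is not obstructed, so $\partial_m\psi=0$. Hence the two functions differ by a nonzero multiple of $\ell_m$.

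Each chosen wall cuts the intersection of the previous ones, so their linear parts are independent. Fix vectors $e_j$ such that $x=p+\sum_jz_je_j$ satisfies $\ell_j(x)=z_j$ for $p\in P$. For a small constant $\rho>0$, consider the points with

$$p\in P,\qquad 0<|z_j|\le4\rho|z_{j+1}|\quad(j<m),\qquad |z_m|\le4\rho.\tag{1}$$

**Lemma 3.1.** *If $\rho$ is small enough, the points (1) lie in $\Omega$ and satisfy $|\ell_i(x)|\ge\rho|z_1|$ for every wall. On these points, $f=\sum_{S\subseteq[m]}a_S\chi_S$ with affine $a_S$. If $r$ is even, $a_{[m]}$ has no zero on $P$. If $r$ is odd, its slope $\beta$ along $e_m$ is nonzero.*

*Proof.* A wall either has no zero on $P$ or vanishes on $X$. In the first case, it has constant sign and is bounded away from zero near $P$. In the second, it is a nonzero linear form in $z$, and on (1) it is dominated by its last nonzero term. This gives the margin. It also shows that the signs of $z_1,\dots,z_m$ determine the cell of $x$, which gives the expansion.

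Letting $z_1,\dots,z_j$ tend to zero in turn gives

$$\partial_j\cdots\partial_1f=\sum_{S\supseteq[j]}a_S\,\chi_{S\setminus[j]}.$$

The last two claims follow by taking $j=m$ and $j=m-1$, respectively. □

### 3.2 The Test

Let $U$ be the set of $u\in\mathbb R^m$ such that

$$u_1\ge\delta/\rho,\qquad u_j\le\rho u_{j+1}\quad(j<m),\qquad u_m\le\rho.$$

If $r$ is odd, we also require $u_m\ge\rho/2$. In both cases, the coordinatewise logarithm of $U$ satisfies

$$\log U\subseteq[-L,0]^m,\qquad \operatorname{vol}(\log U)\ge cL^{r+d-1}.\tag{2}$$

Let $\Xi=\{\pm1,\pm2\}$. For $p\in P$ and $u\in U$, the *test points* are

$$x(\xi)=p+\xi_0\sum_{j=1}^m\xi_ju_je_j,\qquad \xi=(\xi_0,\dots,\xi_m)\in\Xi^{m+1}.$$

They satisfy (1), so they lie in $\Omega_\delta$.

The functions $1,\ t,\ \operatorname{sign}(t),\ |t|$ form a basis of the functions on $\Xi$. Their products form a basis of the functions on $\Xi^{m+1}$. Let $\omega=\operatorname{sign}(\xi_0)^m\prod_{j\in[m]}\operatorname{sign}(\xi_j)$.

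*Definition 3.2 (Test).* Expand $\xi\mapsto F(x(\xi))$ in this basis. The *test* $\Lambda_{p,u}F$ is the coefficient of $\omega$ if $r$ is even, and of $\xi_0\xi_m\omega$ if $r$ is odd.

The test is a fixed linear combination of the values $F(x(\xi))$, and it vanishes on affine functions. The functions $\chi_S(x(\xi))$ and $\xi_0\xi_j\chi_S(x(\xi))$, for $S\subseteq[m]$ and $j\in[m]$, are distinct basis elements. By Lemma 3.1, $\Lambda_{p,u}f$ therefore equals $a_{[m]}(p)$ if $r$ is even, and $\beta u_m$ if $r$ is odd. Hence

$$|\Lambda_{p,u}f|\ge c,\qquad\forall\,p\in P,\ u\in U.\tag{3}$$

### 3.3 The Effect of One Flag

We first note that near-cancellation is rare on a logarithmic scale.

**Lemma 3.3.** *Let $w\in\mathbb R^{m+1}\setminus\{0\}$ and $y_j=w_je^{s_j}$ for $0\le j\le m$. In any unit cube, the set of $s\in\mathbb R^m$ with $|\sum_jy_j|\le\eta\max_j|y_j|$ has volume at most $C\eta$, where $C$ depends only on $m$.*

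*Proof.* We may assume $\eta\le1/2$. Fix the index $j$ attaining the maximum, and another index $j'$. The condition depends only on the coordinates $s_i-s_{j'}$, $i\ne j'$. Passing to these coordinates preserves volume and maps the cube into a cube of side $2$. With all other coordinates fixed, the condition has the form $|y_j+b|\le\eta|y_j|$ for a constant $b$. This confines coordinate $j$ to an interval of length $\log\frac{1+\eta}{1-\eta}\le C\eta$. □

**Proposition 3.4.** *Let $\Phi=a\prod_{l=1}^d\operatorname{sign}(g_l)$ with affine $a$ and $g_l$, and let $p\in P$. The set of $s=\log u\in\log U$ with $\Lambda_{p,u}\Phi\ne0$ has volume at most $CL^{d-1}$, where $C$ depends only on $m$ and $d$.*

*Proof.* Write $g_l(p+\sum_jz_je_j)=w_{l0}+\sum_jw_{lj}z_j$. If all these coefficients vanish, replace $g_l$ by $1$. Let $y_{lj}=w_{lj}e^{s_j}$. Then

$$g_l(x(\xi))=\xi_0\,\Sigma_l(\xi),\qquad \Sigma_l(\xi)=y_{l0}/\xi_0+\sum_{j=1}^m\xi_jy_{lj}.$$

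Discard the null set of $s$ on which some $\Sigma_l(\xi)$ vanishes. Call $j\in\{0,\dots,m\}$ *pivotal for $l$* if the function $\operatorname{sign}\Sigma_l$ on $\Xi^{m+1}$ depends on $\xi_j$.

Suppose that some $j$ is pivotal for no $l$. If $j\ge1$, then $\Phi(x(\xi))$ is affine in $\xi_j$, whereas the tested basis element has the factor $\operatorname{sign}(\xi_j)$ or $|\xi_j|$. If $j=0$, then $\Phi(x(\xi))$ is $\operatorname{sign}(\xi_0)^d$ times an affine function of $\xi_0$. The tested element has the factor $\operatorname{sign}(\xi_0)^m$ or $\xi_0\operatorname{sign}(\xi_0)^m$, and $m-d$ is odd. In both cases the test vanishes.

Thus, if the test is nonzero, each $j$ is pivotal for some $l(j)$. Changing $\xi_j$ changes $\Sigma_l$ by at most $4|y_{lj}|$. Hence $y_{l(j)j}\ne0$, and $|\Sigma_{l(j)}(\xi)|\le4|y_{l(j)j}|$ for some $\xi$. Let

$$R=\max_j\ \log\frac{\max_i|y_{l(j)i}|}{|y_{l(j)j}|}.$$

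Fix one of the $d^{m+1}$ maps $j\mapsto l(j)$, and an integer $q\geq 0$. We bound the volume of the set of $s$ with this map and with $q\le R<q+1$.

If $l(j)=l(j')$, then $s_j-s_{j'}$ lies in a fixed interval of length $2(q+1)$. The indices fall into at most $d$ such classes, and one class contains the index $0$, for which $s_0=0$. The set is therefore covered by $C(q+1)^mL^{d-1}$ unit cubes.

Moreover, some $|\Sigma_l(\xi)|$ is at most $8e^{-q}$ times the largest modulus of its summands. By Lemma 3.3, the set has volume at most $Ce^{-q}$ in each cube. Summing $C(q+1)^me^{-q}L^{d-1}$ over $q$ proves the claim. □

*Proof of Theorem 2.3(1).* Choose $p\in P$, $\log u\in\log U$ and $\xi\in\Xi^{m+1}$ independently and uniformly. Let $\mu_\delta$ be the law of $x(\xi)$.

Suppose that $F$ has at most $cL^r$ flags, with $c$ small. By (2) and Prop. 3.4, $\Lambda_{p,u}F=0$ with probability at least $1/2$. In that event, (3) implies that $|F-f|$ exceeds a constant $\tau_0>0$ at some test point. Hence $\mu_\delta\{|F-f|>\tau_0\}\ge\frac12\,4^{-m-1}$. □

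Since all $u_j\ge\delta$, the distribution $\mu_\delta$ has density at most $C\delta^{-n}$.

## 4 CONSTRUCTION

We write $f$ in terms of products of signs, express each product as an integral of single signs, and discretize the integral. The first step rests on the following lemma.

**Lemma 4.1.** *Let $\mathcal C$ be either $\{0\}$ or the space of affine functions, and let $m\ge0$. If every $m$-fold jump of $f$ agrees with a member of $\mathcal C$, then $f=\sum_{|S|\le m}\phi_S\chi_S$ at all generic points. Here each $\phi_S$ is continuous on $\mathbb R^n$, and $\phi_S\in\mathcal C$ if $|S|=m$.*

The proof is in Appendix A.

### 4.1 An Integral Formula

In Secs. 4.1 and 4.2, $m\ge2$ is even. For $z\in\mathbb R^{m+1}$ and $s\in\mathbb R^m$, define

$$H(z)=\mathbb E_\sigma\Big[\sigma_0\cdots\sigma_m\operatorname{sign}\Big(\sum_{j=0}^m\sigma_jz_j\Big)\Big],\qquad\Gamma(s)=H(1,e^{s_1},\dots,e^{s_m}),$$

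where $\sigma$ is uniform in $\{\pm1\}^{m+1}$. Let $\chi(z)=\prod_{j=0}^m\operatorname{sign}(z_j)$. If some $z_j=0$, then $H(z)=0$. Otherwise, replacing $\sigma_j$ by $\sigma_j\operatorname{sign}(z_j)$ gives

$$H_t(z):=H(z_0,e^{t_1}z_1,\dots,e^{t_m}z_m)=\chi(z)\,\Gamma(s+t),\qquad s_j=\log|z_j/z_0|.\tag{4}$$

We have $|\Gamma|\le1$, and $\Gamma$ vanishes outside

$$\mathcal A=\Big\{s:\Big|\sum_{j=0}^m\sigma_je^{s_j}\Big|\le2\min_je^{s_j}\text{ for some }\sigma\Big\}.$$

Indeed, outside $\mathcal A$, flipping the smallest term never changes the sign of the sum. Since $\min_je^{s_j}=e^{-\|s\|}\max_je^{s_j}$, summing Lemma 3.3 over unit cubes gives

$$\int_{\|s\|\ge R}|\Gamma(s)|\,ds\le Ce^{-R/2},\qquad\forall\,R\ge0.\tag{5}$$

**Lemma 4.2.** *The integral $I=\int_{\mathbb R^m}\Gamma$ equals $(-1)^{m/2}(\pi/2)^m$.*

The proof is in Appendix B. By (4), $\chi(z)=I^{-1}\int H_t(z)\,dt$ whenever all $z_j\ne0$. Each $H_t$ uses only $2^{m+1}$ guards.

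### 4.2 Discretizing the Integral

The set $\mathcal A$ has long thin branches. A branch can contain arbitrarily many points of a square lattice, which spoils the Riemann sum. We use a lattice that meets every translate of these branches very sparsely.

**Lemma 4.3.** *There is $c_0>0$, depending only on $m$, with the following property. For every $0<h\le1/2$, there is a matrix $A$, entrywise within $1/(4m)$ of the identity, such that for all $s\in\mathbb R^m$ and $R\ge c_0^{-1}\log(1/h)$, every subset of*

$$(s+hA\mathbb Z^m)\cap\mathcal A\cap\{\|\cdot\|\ge R\}$$

*of diameter at most $2e^{c_0R}$ has at most $m2^{m+1}$ points.*

The proof is in Appendix C. A *threshold sum* is a linear combination of signs of linear forms in $z$.

**Proposition 4.4.** *Let $\epsilon,\eta>0$ and $L_1,\dots,L_m\ge1$. Let $V=\prod_jL_j$ and $\bar L=\max_jL_j$. There is a function $G^*$ on $\mathbb R^{m+1}$ such that:*

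1. *$|G^*|$ is bounded by a constant depending only on $m$.*
2. *$|G^*(z)-\chi(z)|\le\epsilon$ if all $z_j\ne0$ and $\big|\log|z_j/z_0|\big|\le L_j$ for $j\in[m]$.*
3. *A threshold sum with $O(V\log^*\bar L)$ terms and bounded coefficients is within $\epsilon$ of $G^*$ everywhere.*
4. *For every distribution of $z$, a threshold sum with $O(V)$ terms is within $\epsilon$ of $G^*$ with probability at least $1-\eta$.*

*The implied constants depend only on $m$ and $\epsilon$, and in part 4 also on $\eta$.*

*Proof.* Let $Q=\prod_j[-L_j-B,L_j+B]$ and $G^*=I^{-1}\int_QH_t\,dt$. By (4) and (5), parts 1 and 2 hold if $B$ is large in terms of $m$ and $\epsilon$.

For part 4, draw $K$ independent uniform points $t\in Q$ and average the functions $I^{-1}\operatorname{vol}(Q)H_t$. At every $z$, the average has mean $G^*(z)$ and variance at most $\operatorname{vol}(Q)\int\Gamma^2/(KI^2)$. By Chebyshev's inequality and Fubini's theorem, some choice of $K=O(V)$ points works.

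For part 3, take a small $h$ and the matrix $A$ of Lemma 4.3. Let $Z=Q\cap hA\mathbb Z^m$ and $v=|\det(hA)|\le Ch^m$. The threshold sum $G=I^{-1}v\sum_{t\in Z}H_t$ has $O(h^{-m}V)$ terms. By (4), we must bound

$$E(s)=\Big|v\sum_{t\in s+Z}\Gamma(t)-\int_{s+Q}\Gamma\Big|$$

uniformly in $s$. We split the sum and the integral at the radius $R_0=c_0^{-1}\log(1/h)$.

*Near part.* Let $D=(s+Q)\cap\{\|\cdot\|\le R_0\}$. The function $\Gamma\mathbf 1_D$ is locally constant away from the boundary of the convex set $D$ and the hypersurfaces $\sum_j\sigma_je^{t_j}=0$. Each hypersurface is a level set of a function that is strictly monotone in each coordinate. It therefore meets at most two grid cubes on each suitably oriented diagonal.

Within radius $R_0$, these hypersurfaces and $\partial D$ are thus covered by $O((R_0/h)^{m-1})$ cubes of side $h$. Only the lattice cells meeting those cubes contribute to the error, which is at most $ChR_0^{m-1}$.

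*Far part.* By (5), the integral contributes at most $Ce^{-R_0/2}$. For the sum, let $R_{i+1}=e^{c_0R_i}$. By Lemma 4.3, each shell $R_i\le\|t\|<R_{i+1}$ contains at most $m2^{m+1}$ points of $(s+Z)\cap\mathcal A$. Once $R_{i+1}\ge\operatorname{diam}Q$, the same bound applies to all the points with $\|t\|\ge R_i$ together. If $h$ is small, so that $R_0$ is large, this happens after $O(\log^*\bar L)$ steps. Hence

$$E(s)\le C\big(hR_0^{m-1}+e^{-R_0/2}+h^m\log^*\bar L\big).$$

Taking $h=c(\log^*\bar L)^{-1/m}$ with $c$ small proves part 3. □

### 4.3 Assembling the Model

The case of one sign factor has a direct construction without the iterated logarithm.

**Lemma 4.5.** *Let $a$ be affine, let $\ell$ be a wall, and let $\epsilon>0$. A GLS of order $1$ with $O(L)$ flags and bounded coefficients is within $\epsilon$ of $|a|\operatorname{sign}(\ell)$ on $\Omega_\delta$.*

*Proof.* Scale $a$ so that $|a|\le1$ on $\Omega$. For $b\in[2,3]$, $h>0$ and $J=\lceil(L+2)/h\rceil$, let

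$$G_b=\frac h2\sum_{j=0}^J\big[\operatorname{sign}(e^{jh}\ell+b-a)+\operatorname{sign}(e^{jh}\ell-b+a)\big].$$

The bracket is $2\operatorname{sign}(\ell)$ if $e^{jh}|\ell|>b-a$, and $0$ if $e^{jh}|\ell|<b-a$. Counting terms gives $G_b=\operatorname{sign}(\ell)\big(Jh+\log|\ell|-\log(b-a)\big)+O(h)$ on $\Omega_\delta$. Thus

$$G_2-G_b=\operatorname{sign}(\ell)\log\frac{b-a}{2-a}+O(h).$$

The constants and the functions $t\mapsto\log\frac{b-t}{2-t}$ span a dense subspace of $C[-1,1]$. Indeed, differentiating in $b$ shows that its closure contains all polynomials in $1/(2-t)$. Choose a finite combination within $\epsilon/2$ of $|t|$, and then choose $h$ small. Neither choice depends on $\delta$. □

*Proof of Theorem 2.3(2) and (3).* Level $r+1$ is not obstructed. By Lemma 4.1,

$$f=\sum_{|S|\le r+d-1}\phi_S\chi_S+\sum_{|S|=r+d}a_S\chi_S,$$

where the $\phi_S$ are continuous, the $a_S$ are affine, and the second sum is absent if $r$ is odd. Linear combinations of functions $|a|$ with $a$ affine are dense in $C([-1,1]^n)$ [9]. Replace each $\phi_S$ by such a combination, with total error at most $\tau/2$. The number of resulting terms does not depend on $\delta$.

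In each term, set aside $\min(|S|,d-1)$ sign factors. Multiplying a GLS of order $1$ by these factors gives a GLS of order $d$ with at most one more flag. It therefore suffices to approximate the following functions to any fixed accuracy by GLS of order $1$.

*The function $a\chi_S$ with $|S|=r+1$ and $r$ even.* If $r=0$, it is already a GLS. Otherwise, apply Prop. 4.4 with $m=r$, $z=(\ell_i)_{i\in S}$ and all $L_j=L$. Then $V=L^r$, and we multiply the threshold sum by $a$.

*The function $|a|\chi_S$ with $|S|\le r$.* If $S=\emptyset$, it is the GLS $a\operatorname{sign}(a)$. If $|S|=1$, we use Lemma 4.5. Otherwise, scale $a$ so that $|a|\le1$, and let $z_0=a$. Let the other coordinates of $z$ be the walls in $S$, followed by the constant $1$ if $|S|$ is odd. Then $m$ is even and $|a|\chi_S=a\chi(z)$.

Apply Prop. 4.4 with a small $\epsilon$, with $L_j=L+\log(1/\epsilon)$ for the walls, and with $L_j=\log(1/\epsilon)$ for the constant. Then $V=O(L^{|S|})$. On $\Omega_\delta$, we have $|aG^*(z)-a\chi(z)|\le C\epsilon$ with $C$ independent of $\epsilon$. This follows from part 2 where $|a|\ge\epsilon$, and from part 1 where $|a|<\epsilon$. Again we multiply the threshold sum by $a$.

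Part 3 of Prop. 4.4 now gives statement (2). Part 4 and a union bound over the finitely many terms give statement (3). When $r\le1$, Prop. 4.4 is not used, so no iterated logarithm appears. All multipliers are bounded, and the guards can be normalized. □

### 4.4 Finite Data Sets

*Proof of Corollary 2.4.* We use the following bound [4]. Suppose that a family of sets induces at most $\Pi$ subsets of any $2N$ points, and that $N\ge8/\epsilon$. Then $N$ independent samples miss some member of probability greater than $\epsilon$ with probability at most $2\Pi\,2^{-\epsilon N/2}$.

Consider the sets $\{|F-f|>\tau_0\}$, where $F$ has $k\ge1$ flags. On $2N$ points, the guards have $N^{O(k)}$ joint sign patterns. For each pattern, membership is decided by $4N$ linear inequalities in the $O(k)$ remaining coefficients. Hence $\Pi\le N^{O(k)}$.

For statement (1), let $k=\lfloor cL^r\rfloor$ and draw $\lceil Ck\log k\rceil$ samples from $\mu_\delta$. By Theorem 2.3(1), they meet every such set with positive probability.

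For statement (2), let $\delta=N^{-1/(2n)}$ and again $k=\lfloor cL^r\rfloor$. By the density bound on $\mu_\delta$, every such set has uniform probability at least $cN^{-1/2}$. The samples meet all these sets with probability at least $1-N^{O(k)}2^{-c\sqrt N}$, which tends to $1$. Conversely, all samples lie in $\Omega_{N^{-2}}$ with probability $1-O(1/N)$, and Theorem 2.3(2) applies. □

## 5 CONCLUSION

For a fixed PWA map and a small fixed tolerance, the number of flags needed by a GLS grows as a power of $\log(1/\delta)$, up to an iterated logarithm. The jumps of the map determine the power. In particular, a bounded number of guards suffices at every positive tolerance exactly when the jump across each wall is a single affine function. It remains open whether the factor $\log^*(1/\delta)$ is necessary, even for the indicator of a quadrant.

## REFERENCES

[1] A. R. Barron. 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 930–945.

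[2] A. Bemporad and M. Morari. 1999. Control of systems integrating logic, dynamics, and constraints. *Automatica* 35, 407–427.

[3] G. O. Berger, M. Narasimhamurthy, and S. Sankaranarayanan. 2024. Algorithms for identifying flagged and guarded linear systems. In *HSCC '24*.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 929–965.

[5] L. Breiman. 1993. Hinging hyperplanes for regression, classification, and function approximation. *IEEE Trans. Inform. Theory* 39, 999–1013.

[6] G. Brightwell, C. Kenyon, and H. Paugam-Moisy. 1996. Multilayer neural networks: one or two hidden layers? In *NIPS 9*.

[7] R. Eldan and O. Shamir. 2016. The power of depth for feedforward neural networks. In *COLT*.

[8] D. M. Kane and R. Williams. 2016. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In *STOC*.

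[9] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.

[10] S. McCarty. 2023. Piecewise linear functions representable with infinite width shallow ReLU neural networks. arXiv:2307.14373.

[11] A. Mukherjee and A. Basu. 2017. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073.

[12] F. L. Nazarov. 1993. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5, 4, 3–66.

[13] G. Ongie, R. Willett, D. Soudry, and N. Srebro. 2020. A function space view of bounded norm infinite width ReLU nets: the multivariate case. In *ICLR*.

[14] M. Passare. 2008. How to compute $\sum 1/n^2$ by solving triangles. *Amer. Math. Monthly* 115, 745–752.

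[15] I. Safran, D. Reichman, and P. Valiant. 2023. How many neurons does it take to approximate the maximum? arXiv:2307.09212.

[16] J. W. Siegel and J. Xu. 2021. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[17] A. N. Varchenko and I. M. Gel'fand. 1987. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21, 255–270.

[18] J.-Q. Yang and L. Shi. 2026. Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints. arXiv:2610.36854.

## A PROOF OF LEMMA 4.1

We prove the statement on every set $X$ as in Sec. 2.2, for every $f$ that is uniformly continuous on each cell. The sets $S$ will contain only walls that cut $X$.

For continuous $\phi$, a jump of $\phi\chi_S$ is either zero or $\pm\phi\chi_{S'}$ with $S'\subsetneq S$. Hence an $m$-fold jump of $\phi\chi_S$ is zero if $|S|<m$, and is zero or $\pm\phi$ if $|S|=m$. Every sum of the stated form therefore satisfies the hypothesis of the lemma.

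We use induction on $m$ and, for fixed $m$, on the number of walls cutting $X$. The case $m=0$ is the hypothesis itself. If $m\ge1$ and no wall cuts $X$, then $f$ extends continuously to $\mathbb R^n$, and we take this extension as $\phi_\emptyset$.

Otherwise, let $\ell_i$ cut $X$, and let $X'=X\cap\{\ell_i=0\}$. By induction on $m$, we have $\partial_if=\sum_{|S|\le m-1}\phi_S\chi_S$ on $X'$, with $\phi_S\in\mathcal C$ for $|S|=m-1$. The walls in these sets $S$ cut $X'$. The function

$$f'=f-\sum_S\phi_S\chi_{S\cup\{i\}}$$

satisfies the hypothesis and has $\partial_if'=0$. It therefore extends continuously across every facet in $X'$.

Delete from the list all walls that vanish on $X'$. Then $f'$ is uniformly continuous on each new cell. Its $m$-fold jumps for the shorter list agree on dense sets with its previous ones, so they lie in $\mathcal C$. The second induction hypothesis now applies to $f'$. □

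## B PROOF OF LEMMA 4.2

For $t\ne0$, the integrals $\frac2\pi\int_0^T\sin(\lambda t)\frac{d\lambda}\lambda$ are uniformly bounded and converge to $\operatorname{sign}(t)$. Since $m$ is even,

$$\mathbb E_\sigma\Big[\sigma_0\cdots\sigma_m\sin\sum_j\sigma_jt_j\Big]=\operatorname{Im}\prod_{j=0}^m(\mathrm i\sin t_j)=(-1)^{m/2}\prod_{j=0}^m\sin t_j.$$

Thus, for almost every $u\in(0,\infty)^m$, with bounded convergence,

$$\Gamma(\log u)=(-1)^{m/2}\frac2\pi\lim_{T\to\infty}\int_0^T\frac{\sin\lambda}\lambda\prod_{j=1}^m\sin(\lambda u_j)\,d\lambda.$$

For $0<\epsilon<1$, let $w(u)=e^{-\epsilon u}-e^{-u/\epsilon}$. The measure $w(u)\,du/u$ is finite, and

$$\int_0^\infty\sin(\lambda u)\,w(u)\frac{du}u=\arctan(\lambda/\epsilon)-\arctan(\lambda\epsilon)=:\theta_\epsilon(\lambda).$$

Integrating against the product of $m$ such measures gives

$$\int\Gamma(s)\prod_{j=1}^mw(e^{s_j})\,ds=(-1)^{m/2}\frac2\pi\int_0^\infty\frac{\sin\lambda}\lambda\,\theta_\epsilon(\lambda)^m\,d\lambda.$$

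Let $\epsilon\to0$. The left side tends to $I$, by (5) and dominated convergence. On the right, $0\le\theta_\epsilon\le\pi/2$, and $\theta_\epsilon\to\pi/2$ pointwise. Since $\theta_\epsilon$ decreases on $[1,\infty)$, the integral over $[T,\infty)$ is $O(1/T)$ uniformly in $\epsilon$. The right side therefore tends to $(-1)^{m/2}(\pi/2)^m$. □

## C PROOF OF LEMMA 4.3

Here all constants depend only on $m$. We use the Turán–Nazarov inequality [12]. If $\varphi(t)=\sum_{j=1}^Kb_je^{\lambda_jt}$ with real $\lambda_j$, and $E$ is a subset of positive measure of an interval $J$, then

$$\sup_J|\varphi|\le e^{|J|\max_j|\lambda_j|}\Big(\frac{C|J|}{|E|}\Big)^{K-1}\sup_E|\varphi|.$$

*Choosing the lattice.* Let $\nu^0=0,\nu^1,\dots,\nu^m$ be distinct points of $\mathbb Z^m$. Let $M$ be the largest modulus of their entries, and let $T=M/h\ge2$. Define the $(m+1)\times(m+1)$ matrix $W$ by

$$W_{i0}=1,\qquad W_{ij}=\exp\big(h(A\nu^i)_j\big)\quad(j\in[m]).$$

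We will find $C_1$ and $A$ such that, for all such tuples,

$$|\det W|>T^{-C_1}\operatorname{per}W,\tag{6}$$

where $\operatorname{per}$ denotes the permanent.

The $K=(m+1)!$ terms of the determinant are $\pm\exp(h\langle A,N_\pi\rangle)$, where $\pi$ permutes $\{0,\dots,m\}$ and $N_\pi$ has rows $\nu^{\pi(1)},\dots,\nu^{\pi(m)}$. These integer matrices are distinct. Let $B$ be an $m\times m$ matrix with entries $(3M)^{-i}$, $0\le i<m^2$. Then $\lambda_\pi=h\langle B,N_\pi\rangle$ satisfies $|\lambda_\pi|\le T$. The entries of $N_\pi-N_{\pi'}$ have modulus less than $3M$, so

$$|\lambda_\pi-\lambda_{\pi'}|\ge h(3M)^{1-m^2}\ge T^{-C},\qquad\forall\,\pi\ne\pi'.$$

Along a line $A+tB$, the determinant is an exponential sum in $t$ with exponents $\lambda_\pi$. Let $J$ be an interval of length $1/T$. On $J$, each term changes by a factor of at most $e$. The values of the sum at $K$ points with spacing $1/(KT)$ form a Vandermonde system, whose nodes $e^{\lambda_\pi/(KT)}$ are bounded and $T^{-C}$ apart. Inverting this system gives

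$$\sup_J|\det W|\ge T^{-C}\sup_J\operatorname{per}W.$$

By the Turán–Nazarov inequality, (6) fails on at most a fraction $T^{(C-C_1)/(K-1)}$ of $J$.

Now choose $A$ uniformly among the matrices entrywise within $1/(4m)$ of the identity. By Fubini's theorem, (6) fails for a given tuple with probability at most $CT^{(C-C_1)/(K-1)}$. There are at most $(3M)^{m^2}$ tuples for each $M$, and $T\ge2M$. For large $C_1$, these probabilities sum to less than $1$. We fix an $A$ for which (6) always holds.

*Counting points.* Suppose that a subset as in the lemma has more than $m2^{m+1}$ points. Then $m+1$ of them, say $t^0,\dots,t^m$, satisfy the inequality defining $\mathcal A$ with the same $\sigma$. Let $Y_{ij}=\exp(t^i_j)$ for $0\le i,j\le m$. Since $\|t^i\|\ge R$,

$$\Big|\sum_j\sigma_jY_{ij}\Big|\le2e^{-R}\max_jY_{ij},\qquad\forall\, i.$$

Changing the largest entry of each row by a relative amount of at most $2e^{-R}$ thus produces a matrix with $\sigma$ in its kernel. Comparing the two determinants term by term gives $|\det Y|\le Ce^{-R}\operatorname{per}Y$.

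Write $t^i=t^0+hA\nu^i$. Then $Y$ is obtained from $W$ by positive column scalings, which preserve the ratio of determinant to permanent. The diameter bound and $1/h\le e^{c_0R}$ give $T\le4e^{c_0R}/h^2\le4e^{3c_0R}$. By (6),

$$(4e^{3c_0R})^{-C_1}\le Ce^{-R}.$$

Since $R\ge c_0^{-1}\log2$, this is impossible if $c_0$ is small enough. □
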